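\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newenvironment{Pf}{\noindent{\sc Proof}:}{\par\noindent Q.E.D.\medskip}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Learning Response Suppression on a Finite Rating Scale:\\ Computational Complexity and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multicampaign assignment, a response suppression function describes how interest falls as a customer receives more recommendations. Kim and Yoon proposed to learn it by satisfying as many inequalities as possible, each comparing a responder with a nonresponder. We ask how hard this step is. For nonincreasing functions, we prove that it takes polynomial time when the preferences have at most two positive values, and that it is NP-complete on every scale of three or more values. Our main result is a polynomial-time approximation scheme for nonincreasing functions and any bounded number of distinct preference values. If either restriction is dropped, the best ratio for the nontrivial inequalities is $1/2$, assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$. The method also gives an approximation scheme, with no violation of the bounds, for the maximum feasible subsystem problem on interval matrices with a bounded number of distinct bounds.\\
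{\bf Keywords}: Computational complexity, multicampaign assignment, response suppression, approximation scheme, maximum feasible subsystem.
\end{abstract}

\section{Introduction}
A customer who is sent many offers pays less attention to each of them. The {\em multicampaign assignment problem} \cite{KM06} models this with a {\em response suppression function} $r$: a customer who receives $h$ recommendations has every preference multiplied by $r(h)$. A firm has to estimate $r$ before it can compute an assignment.

Kim and Yoon \cite{KY09} proved that assignment with personalized functions is NP-hard, and they proposed the following estimate. Whenever one customer answered a campaign and another customer of the same category did not, the first should have the larger suppressed preference. The estimate is a function that meets the largest number of these conditions. In statistical terms it is a maximum rank correlation estimator \cite{Han87}. They gave no algorithm for computing it, and we know of no study of its complexity. Two features of the application could help: suppression is expected to be monotone, and preferences are often recorded on a short scale, such as one to five stars.

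After taking logarithms, the task is to satisfy many difference constraints on points whose order is known. Without the order, this contains the maximum acyclic subgraph problem \cite{GHMRC11}; see \cite{BGMM22} for its parameterized complexity. With the order, the closest problem is maximum feasible subsystem on interval matrices. Elbassioni, Raman, Ray, and Sitters \cite{ERRS09} showed that this problem is APX-hard. They gave a quasi-polynomial scheme, and Grandoni and Rothvo{\ss} \cite{GR16} a polynomial one, but both schemes may violate bounds by a factor $1+\varepsilon$. That relaxation does not serve here, since the hard instances below consist entirely of near ties. Janssen and Zhang \cite{JZ21} studied when a family of distance thresholds on ordered points can be realized without error.

In this paper, we show that the two features together give a polynomial-time approximation scheme (PTAS), and that neither is enough alone. The scheme restricts all points to one Cantor-like set, on which comparing a difference with a threshold reduces to comparing digits. The set is built by repeated simultaneous Diophantine approximation, as in the decomposition of Frank and Tardos \cite{FT87}. It has density close to one, so the shifting argument of Baker \cite{Baker94} and of Hochbaum and Maass \cite{HM85} applies. We also determine, for each scale, whether the best nonincreasing function can be found in polynomial time.

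Section~\ref{sec:pre} defines the learning problem. Section~\ref{sec:ptas} presents the approximation scheme. Section~\ref{sec:hard} treats exact solution and the limits of approximation, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Learning Response Suppression}
Categories are fitted separately, so we consider one category.

\noindent{\bf Input}: Customer $i$ has received $h_i$ recommendations and has a nonnegative integer preference $p_{ij}$ for campaign $j$. Each campaign has a set of responders and a disjoint set of nonresponders. The latter may or may not include customers who were not sent the campaign. We put $H=\max_i h_i$, which is at most the number of campaigns.

\noindent{\bf Conditions}: A responder $i$ and a nonresponder $i'$ of campaign $j$ give the condition $p_{ij}\,r(h_i)>p_{i'j}\,r(h_{i'})$.

\noindent{\bf Output}: A nonincreasing function $r:\{1,\dots,H\}\to[0,1]$, with $r(0)=0$ by convention.

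\noindent{\bf Objective}: Satisfy as many conditions as possible.

The criterion in \cite{KY09} does not prescribe a shape for $r$. We take nonincreasing functions as the default and treat other shapes in Theorems~\ref{thm:ptas} and~\ref{thm:limit}.

The conditions are strict, so the zero values of $r$ on $\{1,\dots,H\}$ can be raised slightly without losing a satisfied condition. We therefore assume that these values are positive. A condition with a zero preference or a zero count then has a fixed truth value. We call it {\em trivial} and discard it. An approximation guarantee for the remaining conditions implies the same guarantee for all conditions.

\begin{Def}
The response suppression learning problem {\em (RSLP)} is to maximize, over nonincreasing positive $r$, the number of satisfied nontrivial conditions. For a finite set $S$ of positive integers, called the scale, {\em RSLP}$(S)$ is its restriction to inputs whose positive preferences lie in $S$.
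\end{Def}
The optimum is denoted by $\OPT$. The decision version asks whether $\OPT$ reaches a given number.

\subsection{Difference Form}
Put $x_h=-\log r(h)$. Then $r$ is nonincreasing exactly when $x_1\le\dots\le x_H$, and
\begin{equation}\label{eq:log}
p\,r(g)>p'\,r(h)\iff x_h-x_g>\log(p'/p).
\end{equation}
The bound $r\le1$ can be restored by scaling. The conditions are homogeneous and linear in $r$. Hence linear programming decides whether a given set of them can hold together, and if so finds a rational $r$: replace each ``$>0$'' by ``$\ge1$'' and rescale the solution. In particular, the decision version is in NP.

We solve a more general problem.

\begin{Def}
In the {\em ordered difference problem}, the indices $1,\dots,H$ are partitioned into $\kappa$ ordered lists, called chains. A finite set $D=-D$ of real thresholds with $0\in D$ is given. Each constraint requires a difference $x_u-x_v$ to lie in an interval, of any type, whose finite endpoints belong to $D$. The goal is to find $x\in\mathbb{R}^H$, nondecreasing along each chain, that satisfies the most constraints.
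\end{Def}

\section{Approximation Scheme}\label{sec:ptas}

\begin{Thm}\label{thm:general}
Fix integers $s,\kappa\ge1$ and $0<\varepsilon<1$. Consider ordered difference problems with $\kappa$ chains and at most $s$ positive thresholds, where the thresholds are all rational or all logarithms of given positive rationals. A deterministic polynomial-time algorithm finds a set of at least $(1-\varepsilon)\OPT$ constraints that can hold together. For rational thresholds it also returns a rational solution.
\end{Thm}

The thresholds are part of the input, and only their number is fixed. We may assume that there is a positive one. Throughout this section, $L=\lceil(6s+2)/\varepsilon\rceil$. The degree of the running time will be $\kappa L^{O(s^2)}$.

\subsection{Restricting the Positions}
Dirichlet's theorem \cite{Schmidt80} states that, for reals $\theta_1,\dots,\theta_s$ and an integer $Q\ge1$, some integer $1\le\nu\le Q^s$ puts every $\nu\theta_i$ within $1/Q$ of an integer. We apply it repeatedly with $Q=L^3$.

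Let $e_0(d)=d$ for $d\in D$. For $t=1,2,\dots$, let $R_t=\max_{d}|e_{t-1}(d)|$. If $R_t=0$, stop and put $T=t-1$. Otherwise apply the theorem to the numbers $e_{t-1}(d)/R_t$ with $d>0$. This gives an integer $1\le\nu_t\le L^{3s}$ and integers $m_t(d)$, with $m_t(-d)=-m_t(d)$, such that
\[
\lambda_t=R_t/\nu_t,\qquad e_t(d)=e_{t-1}(d)-m_t(d)\lambda_t,\qquad |e_t(d)|\le\lambda_t/L^3 .
\]
A residual $e_{t-1}(d)$ that is zero stays zero, and one of largest absolute value becomes zero. Hence $T\le s$ and $e_T\equiv0$. For $1\le t\le T$, define
\[
\ell_0=2HL^2R_1,\quad \ell_t=\Bigl(1-\frac1L\Bigr)\lambda_t,\quad W_t=LR_t,\quad J_t=(L-1)\nu_t,\quad N_t=\Bigl\lfloor\frac{\ell_{t-1}}{W_t}\Bigr\rfloor .
\]
We have $W_t\le\ell_{t-1}/L$. This is clear for $t=1$, and for $t\ge2$ it follows from $W_t\le\lambda_{t-1}/L^2$. Now let $U_T=[0,\ell_T)$ and
\[
U_{t-1}=\{\,aW_t+c\lambda_t+\xi \mid a,c\in\mathbb{Z},\ 0\le a<N_t,\ 0\le c<J_t,\ \xi\in U_t\,\}.
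\]
We call $a$ the {\em window}, $c$ the {\em cell}, and $\xi$ the {\em tail}. There may be very many windows, but the number of cells in a window is bounded in terms of $s$ and $\varepsilon$.

\begin{Lem}\label{lem:digits}
\begin{itemize}
\item[(i)] $U_t\subseteq[0,\ell_t)$ for all $t$.
\item[(ii)] Let $z=aW_t+c\lambda_t+\xi$ and $z'=a'W_t+c'\lambda_t+\xi'$ be points of $U_{t-1}$, and let $d\in D$. If $a\ne a'$, then $z-z'-e_{t-1}(d)$ has the sign of $a-a'$. If $a=a'$ and $c-c'\ne m_t(d)$, it has the sign of $c-c'-m_t(d)$. Otherwise it equals $\xi-\xi'-e_t(d)$.
\item[(iii)] $U_0$ has measure at least $(1-3s/L)\ell_0$.
\end{itemize}
\end{Lem}

\begin{Pf}
(i) Use downward induction on $t$. Since $\xi<\ell_t<\lambda_t$, we have
\begin{equation}\label{eq:win}
0\le c\lambda_t+\xi<J_t\lambda_t=(L-1)R_t .
\end{equation}
Thus every point of $U_{t-1}$ is less than $N_tW_t\le\ell_{t-1}$.

(ii) By (\ref{eq:win}), $z-z'-e_{t-1}(d)$ differs from $(a-a')W_t$ by less than $(L-1)R_t+R_t=W_t$. If $a=a'$, it equals
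\[
(c-c'-m_t(d))\lambda_t+(\xi-\xi'-e_t(d)),
\]
and the second term has absolute value less than $\ell_t+\lambda_t/L^3\le\lambda_t$.

(iii) Taking $d=0$ in (ii) shows that $U_{t-1}$ consists of $N_tJ_t$ disjoint translates of $U_t$. Moreover,
\[
N_tJ_t\ell_t=(1-1/L)^2N_tW_t\ge(1-1/L)^3\ell_{t-1}.
\]
So the density of $U_0$ in $[0,\ell_0)$ is at least $(1-1/L)^{3T}\ge1-3s/L$.
\end{Pf}

\begin{Lem}\label{lem:shift}
Some solution with all coordinates in $U_0$ satisfies at least $(1-\varepsilon)\OPT$ constraints.
\end{Lem}

\begin{Pf}
Sort the coordinates of an optimal solution $x$, and shrink to $2R_1$ every longer gap between consecutive values. Each difference either is unchanged or keeps its sign and stays above $R_1$ in absolute value. No constraint changes its truth value. After a translation we may therefore assume $0\le x_u\le2HR_1\le\ell_0/L$ for all $u$.

Choose $\sigma$ uniformly in $[0,\ell_0)$, and call $u$ {\em good} if $x_u+\sigma\in U_0$. By Lemma~\ref{lem:digits}(iii), each index is good with probability at least $1-(3s+1)/L$. Two given indices are both good with probability at least $1-\varepsilon$. So for some $\sigma$, at least $(1-\varepsilon)\OPT$ satisfied constraints involve only good indices.

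Give each good $u$ the value $x_u+\sigma$. Give every other index the value of the last good index before it in its chain, or of the first good index of the chain if none precedes it. If a chain has no good index, put it entirely at $0\in U_0$. The result is nondecreasing along each chain, and it keeps the satisfied constraints between good indices.
\end{Pf}

\subsection{Optimal Algorithm on the Restricted Positions}
We next optimize exactly over $U_0$. As in multiple sequence alignment \cite{Kec93}, the dynamic program advances through several sequences at once. Here it does so at each of the $T+1$ depths.

\begin{Lem}\label{lem:dp}
Let $K=J_1\cdots J_T\le L^{s(3s+1)}$. Given the integers $J_t$, $m_t(d)$, and $\min(N_t,H)$, a best solution with coordinates in $U_0$ can be found in time $(H+1)^{O(\kappa K)}$ times a polynomial in the input size.
\end{Lem}

\begin{Pf}
A {\em test} $(u,v,d)$ is the statement $x_u-x_v>d$. The statement $x_u-x_v\ge d$ is the negation of the test $(v,u,-d)$. Hence the objective is a constant plus a weighted sum of indicators of tests. The weights are integers and may be negative.

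A {\em word} of length $t$ is a vector $\boldsymbol c=(c_1,\dots,c_t)$ of integers with $0\le c_\tau<J_\tau$. A {\em state} $I$ of depth $t$ assigns to each chain $\gamma$ and each word $\boldsymbol c$ of length $t$ a possibly empty interval $I(\gamma,\boldsymbol c)$ of that chain. The intervals must be pairwise disjoint. Their elements are the {\em members} of $I$, and $\boldsymbol c(u)$ denotes the word of a member $u$. A test $(u,v,d)$ is {\em pending} in $I$ if $u$ and $v$ are members and
\[
\boldsymbol c(u)-\boldsymbol c(v)=(m_1(d),\dots,m_t(d)).
\]
Let $V_t(I)$ be the largest total weight of pending tests with $z_u-z_v>e_t(d)$, over all assignments of values $z_u\in U_t$ to the members that are nondecreasing on each interval. In the depth-$0$ state consisting of the whole chains, every test is pending. Its value is the one we seek.

A {\em prefix} of $I$ is a set of members that meets each interval in an initial segment. For prefixes $P\subsetneq P'$, let $X(P,P')$ be the total weight of the pending tests with $u\in P'\setminus P$ and $v\in P$. Below, $(P_a)$ ranges over strictly increasing sequences of prefixes $P_0,\dots,P_N$ that lead from the empty set to the set of all members.

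At depth $T$ all residuals vanish, so only the weak order of the values matters. Every weak order can be realized in the interval $U_T$. Grouping equal values gives
\begin{equation}\label{eq:base}
V_T(I)=\max_{(P_a)}\ \sum_{a=1}^N X(P_{a-1},P_a).
\end{equation}

Let $t<T$. A {\em refinement} of $P'\setminus P$ is a state $I'$ of depth $t+1$ obtained by cutting each $I(\gamma,\boldsymbol c)\cap(P'\setminus P)$ into $J_{t+1}$ consecutive, possibly empty, intervals. These receive the words $(\boldsymbol c,0),(\boldsymbol c,1),\dots$ in order. Let $Y(I')$ be the total weight of the tests $(u,v,d)$ that are pending in $I$, have both indices in $I'$, and satisfy $c_{t+1}(u)-c_{t+1}(v)>m_{t+1}(d)$. We claim that
\begin{equation}\label{eq:rec}
V_t(I)=\max_{(P_a):\,N\le N_{t+1}}\ \sum_{a=1}^N\Bigl(X(P_{a-1},P_a)+\max_{I'}\bigl(Y(I')+V_{t+1}(I')\bigr)\Bigr),
\end{equation}
where $I'$ ranges over the refinements of $P_a\setminus P_{a-1}$.

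By Lemma~\ref{lem:digits}(ii) with $d=0$, the order on $U_t$ is the lexicographic order of window, cell, and tail. An admissible assignment therefore determines three things: a sequence $(P_a)$ given by its occupied windows, a refinement for each such window given by the cells, and an admissible assignment of tails for each refinement. Conversely, any such data with $N\le N_{t+1}$ give an admissible assignment, using the first $N$ windows.

Now apply Lemma~\ref{lem:digits}(ii) to a pending test. If $u$ and $v$ lie in different windows, the test holds exactly when $u$ lies in the later one, and $X$ counts these tests. If they share a window and their cell difference is not $m_{t+1}(d)$, it holds exactly when $Y$ counts it. Otherwise it is pending in the refinement of that window, and it holds exactly when the tails differ by more than $e_{t+1}(d)$. Tails in different windows can be chosen independently. This proves (\ref{eq:rec}).

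At each depth there are at most $(H+1)^{2\kappa K}$ states, each with at most $(H+1)^{\kappa K}$ prefixes. Each of (\ref{eq:base}) and (\ref{eq:rec}) is a longest path problem on the acyclic graph of prefixes, with a bound of at most $H$ on the number of arcs. We evaluate the states in order of decreasing depth. Backtracking gives all windows and cells, and we take the final tails to be multiples of $\ell_T/H$.
\end{Pf}

\noindent{\sc Proof of Theorem~\ref{thm:general}}:
By Lemmas~\ref{lem:shift} and~\ref{lem:dp}, it remains to compute the integers that the dynamic program uses. Each $R_t$, $\lambda_t$, and $e_t(d)$ is a rational combination of thresholds whose coefficients have numerators and denominators bounded in terms of $s$ and $L$. Also $|m_t(d)|\le\nu_t\le L^{3s}$. Thus $\nu_t$, $m_t(d)$, and $\min(N_t,H)$ can be found by trial. Each trial asks for the sign of an integer combination of thresholds with coefficients $O(H)$. For rational thresholds this is immediate. For logarithms of rationals it is a comparison of two integers of polynomial length.

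Finally, Lemma~\ref{lem:digits}(ii) tells us from the digits which constraints the solution satisfies. For rational thresholds the solution itself is rational and has polynomial size.\\
Q.E.D.

\subsection{Application to Learning}
\begin{Thm}\label{thm:ptas}
For every fixed $q$, {\em RSLP} has a deterministic PTAS on inputs with at most $q$ distinct positive preferences. For every fixed $\kappa$, the same holds when $r$ ranges over the functions with at most $\kappa$ monotone pieces.
\end{Thm}

\begin{Pf}
By (\ref{eq:log}), RSLP is an ordered difference problem with one chain and at most $q(q-1)/2$ positive thresholds. Apply Theorem~\ref{thm:general}, and obtain $r$ from the returned conditions by linear programming. For the second statement, try every partition of $\{1,\dots,H\}$ into at most $\kappa$ intervals and both directions on each interval. Each choice is an ordered difference problem with at most $\kappa$ chains.
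\end{Pf}

Theorem~\ref{thm:general} also applies to the problem of \cite{ERRS09}. There one seeks $y\ge0$ satisfying the most constraints of the form $\alpha\le y_a+y_{a+1}+\dots+y_b\le\beta$, with nonnegative rational bounds $\alpha,\beta$. The prefix sums of $y$ form one chain. So this problem has a PTAS with no violation whenever the number of distinct bounds is bounded, however large the bounds are.

\section{Computational Complexity of Learning}\label{sec:hard}
RSLP is easy in two extreme cases.
\begin{itemize}
\item If all conditions can hold together, linear programming finds an optimal function.
\item If the number of campaigns is fixed, so is $H$. We can then enumerate the faces of the hyperplane arrangement defined by the conditions and the monotonicity constraints.
\end{itemize}
In general, the complexity depends on the size of the scale.

\subsection{Exact Solution}
\begin{Thm}\label{thm:dich}
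Let $S$ be a finite set of positive integers. If $|S|\le2$, then {\em RSLP}$(S)$ is solvable in polynomial time. If $|S|\ge3$, its decision version is NP-complete.
\end{Thm}

All our reductions use the following lemma. A {\em site} is the logarithm of a given positive rational. Two distinct sites are {\em adjacent} if their difference is $\log(p'/p)$ for some $p,p'\in S$.

\begin{Lem}\label{lem:sites}
Suppose that finitely many sites each hold an ordered list of real unknowns. Let a list of inequalities $y<y'$ between unknowns at adjacent sites be given, with repetitions allowed. In polynomial time one can construct an instance of {\em RSLP}$(S)$ with one nontrivial condition per inequality and the following property. A set of conditions can hold together if and only if the corresponding inequalities can hold with the unknowns nondecreasing along each site's list.
\end{Lem}

\begin{Pf}
Number the unknowns $y_1,y_2,\dots$ by increasing site and then by list position. Let $\pi(h)$ be the site of $y_h$, and put $x_h=\pi(h)+y_h$. Then $y_g<y_h$ says that $x_h-x_g>\pi(h)-\pi(g)$, which is a condition of the form (\ref{eq:log}). If $x$ is nondecreasing, then $y$ is nondecreasing along each list. Conversely, if $y$ is nondecreasing along each list, multiplying it by a small positive number makes $x$ nondecreasing and preserves the inequalities.

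To obtain campaign data, create one customer for each $h$. For each condition $p\,r(g)>p'\,r(h)$, send a new campaign to customers $g$ and $h$ only. Their preferences are $p$ and $p'$, all other preferences are $0$, and only $g$ responds. Let $\Delta$ be the number of conditions. Add campaigns that are sent to one customer and answered by nobody, until each customer $h$ has exactly $\Delta+h$ recommendations. The common shift of the counts is immaterial. If nonrecipients are counted as nonresponders, only trivial conditions are added.
\end{Pf}

\noindent{\sc Proof of Theorem~\ref{thm:dich}}:
First let $S\subseteq\{p_1,p_2\}$ with $\delta=\log(p_2/p_1)>0$. We use the classical representation of semiorders \cite{SS58}. Since the conditions are strict, we may perturb $x$ so that it is strictly increasing and no difference equals $\delta$. Put $f(v)=|\{u \mid x_v-x_u>\delta\}|$. Then $f$ is nondecreasing and $0\le f(v)<v$. For $u<v$, the truth of a condition on $x_u,x_v$ is determined by whether $u\le f(v)$.

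Every such $f$ occurs. Start with $x_1=0$. Choose $x_v$ above $x_{v-1}$, above $x_{f(v)}+\delta$ if $f(v)\ge1$, and below $x_{f(v)+1}+\delta$ if $f(v)+1<v$. When the upper bound applies, it exceeds both lower bounds, because $x_{f(v)}<x_{f(v)+1}$ and, by induction, $x_{v-1}<x_{f(v-1)+1}+\delta\le x_{f(v)+1}+\delta$. The objective is thus a sum $\sum_v F_v(f(v))$ of easily computed terms. Dynamic programming over the pairs $(v,f(v))$ maximizes it over nondecreasing $f$.

Now let $p_1<p_2<p_3$ belong to $S$. We reduce from independent set in planar graphs, which is NP-complete \cite{GJS76}. Let $G=(V,E)$ be planar, without isolated vertices. In polynomial time we can compute a {\em visibility representation} of $G$ \cite{RT86,TT86}. In it, the vertices are disjoint horizontal segments, and each edge is a vertical segment that joins the segments of its ends and meets no other vertex segment.

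Number the vertices $1,\dots,|V|$ by height. Give the edges the {\em times} $2,4,\dots,2|E|$ from left to right. Ties are broken arbitrarily in both cases. A vertex is {\em alive} at all integer times from its first edge to its last.

\noindent{\bf Property 1} If the edge $uv$ has time $t$ and $u<w<v$, then $w$ is not alive at time $t+1$.

\noindent Indeed, the segment of $w$ lies strictly to the left or strictly to the right of the edge. So the edges at $w$ all have times at most $t-2$, or all have times at least $t+2$.

Take sites $\pi_0=0<\pi_1<\dots<\pi_{4|E|+2}$ whose consecutive differences are alternately $\log(p_2/p_1)$ and $\log(p_3/p_2)$. Sites whose indices differ by $1$ or $2$ are adjacent. The unknowns are as follows.\\
-- For each vertex $v$ alive at time $t$, there is an unknown $A_{v,t}$ at $\pi_{2t}$ and an unknown $B_{v,t}$ at $\pi_{2t+1}$. Each site lists these by increasing $v$.\\
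-- For each edge $e=uv$ with $u<v$ and time $t$, there is an unknown $Z_e$ at $\pi_{2t+2}$. It is listed after every $A_{w,t+1}$ with $w\le u$ and before every $A_{w,t+1}$ with $w\ge v$. By Property 1 this determines its position.

The {\em heavy} inequalities are
\begin{align}
&A_{v,t}<A_{v,t+1},\quad B_{v,t+1}<B_{v,t} &&\text{if $v$ is alive at $t$ and $t+1$},\label{h1}\\
&A_{u,t}<Z_e,\quad Z_e<B_{v,t},\quad B_{u,t}<A_{v,t} &&\text{if $e=uv$, $u<v$, has time $t$}.\label{h2}
\end{align}
The {\em light} inequalities are
\begin{align}
&B_{v,t}<A_{v,t} &&\text{if $t$ is the first time of $v$},\label{l1}\\
&Z_e<B_{u,t},\quad A_{v,t}<Z_e &&\text{if $e=uv$, $u<v$, has time $t$}.\label{l2}
\end{align}
All of them join adjacent sites. We repeat each heavy inequality $|V|+2|E|+1$ times, which exceeds the number of light ones. By Lemma~\ref{lem:sites}, it suffices to show that $G$ has an independent set of size at least $b$ if and only if all heavy inequalities and at least $|E|+b$ light ones can hold together.

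Suppose first that $C$ is independent. Let $\eta=1/(2|E|+2)$, and put
\[
(A_{v,t},B_{v,t})=
\begin{cases}
(10v+1+t\eta,\ 10v-1-t\eta)& \text{if } v\in C,\\
(10v-2+t\eta,\ 10v+2-t\eta)& \text{if } v\notin C.
\end{cases}
\]
These values lie within $2$ of $10v$. They respect the lists, (\ref{h1}), and the last inequality of (\ref{h2}). Inequality (\ref{l1}) holds for $v\in C$.

Let $e=uv$, with $u<v$, have time $t$. If $u\notin C$, put $Z_e=10u$, so that $Z_e<B_{u,t}$. Otherwise $v\notin C$, and we put $Z_e=A_{v,t}+\eta/2$, so that $A_{v,t}<Z_e$. In both cases $A_{u,t}<Z_e<B_{v,t}$. In both cases $Z_e$ also lies above the $A_{w,t+1}$ with $w\le u$ and below those with $w\ge v$. Hence all heavy inequalities and $|E|+|C|$ light ones hold.

Conversely, suppose that all heavy inequalities hold, and let $C$ be the set of vertices satisfying (\ref{l1}). By (\ref{h1}), $B_{v,t}<A_{v,t}$ whenever $v\in C$ is alive at $t$.

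\noindent{\bf Property 2} Each edge satisfies at most one inequality of (\ref{l2}), and an edge with both ends in $C$ satisfies none.

\noindent If both inequalities held, we would have $Z_e<B_{u,t}<A_{v,t}<Z_e$. If $u\in C$, the first would give $Z_e<B_{u,t}<A_{u,t}<Z_e$. If $v\in C$, the second would give $Z_e<B_{v,t}<A_{v,t}<Z_e$.

Let $\mu$ be the number of edges inside $C$. By Property 2, at most $|E|+|C|-\mu$ light inequalities hold. If at least $|E|+b$ hold, then $|C|-\mu\ge b$. Deleting from $C$ one end of each of these $\mu$ edges leaves an independent set of size at least $b$. Membership in NP was noted in Section~\ref{sec:pre}.\\
Q.E.D.

\subsection{Limits of Approximation}
We use known results on two problems for digraphs, where parallel arcs are allowed. Approximating maximum acyclic subgraph within $2/3+\varepsilon$ is NP-hard \cite{BK19}. Under the Unique Games Conjecture (UGC), so is approximating it within $1/2+\varepsilon$, and so is approximating minimum feedback arc set within any constant \cite{GHMRC11}. As before, only nontrivial conditions are counted.

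\begin{Thm}\label{thm:limit}
\begin{itemize}
\item[(i)] Consider {\em RSLP} with no bound on the number of preference values, or {\em RSLP}$(\{1\})$ with no shape restriction on $r$. Each has a polynomial-time $1/2$-approximation. For each, ratio $2/3+\varepsilon$ is NP-hard, and under the UGC so is ratio $1/2+\varepsilon$.
\item[(ii)] Under the UGC, it is NP-hard to approximate the minimum number of violated conditions within any constant, even for nonincreasing $r$ and the scale $\{1,2,3,5\}$.
\end{itemize}
\end{Thm}

\begin{Pf}
(i) Let $\rho$ exceed every preference. The function $r(h)=\rho^{-h}$ satisfies every condition $p\,r(g)>p'\,r(h)$ with $g<h$. If some nonincreasing function satisfies a condition with $g\ge h$, then $p>p'$, and the constant function satisfies it too. The better of these two functions has ratio $1/2$. With no shape restriction, use $\rho^{-h}$ and $\rho^{h-H}$ instead.

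For hardness, take a digraph on $\{1,\dots,N\}$. The inequalities $y_u<y_v$ for a set of arcs $uv$ can hold together exactly when the set is acyclic. With $S=\{1,\dots,N\}$, put $y_v$ alone at the site $\log v$. All sites are adjacent, so Lemma~\ref{lem:sites} gives an instance equivalent to maximum acyclic subgraph. With no shape restriction, use the conditions $r(u)>r(v)$ directly, realized by campaigns as in that lemma.

(ii) Associate with $(a,b,c)\in\mathbb{Z}^3$ the site $\log(2^a3^b5^c)$. These sites are distinct, and neighbors in the grid are adjacent. With one unknown per site, the lists impose no restriction. By Lemma~\ref{lem:sites}, it suffices to embed a feedback arc set instance in a grid of polynomial size.

Let $G$ have vertices $1,\dots,N$ and arcs numbered $1,\dots,M$. Replace vertex $v$ by the straight directed path from $(1,v,0)$ to $(2M,v,0)$, with each step repeated $M+1$ times. Replace arc number $f$, from $u$ to $v$, by the directed grid path with the corners
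\[
(M+f,u,0),\ (M+f,u,f),\ (M+f,0,f),\ (f,0,f),\ (f,v,f),\ (f,v,0).
\]
An interior point of this path has a positive third coordinate. If its second coordinate is $0$, its third is $f$; otherwise its first is $f$ or $M+f$. So the interiors are disjoint from each other and from the vertex paths. On each vertex path, all entries precede all exits.

Given a feedback arc set of $G$, delete one step from the path of each of its arcs. What remains is acyclic, so all remaining inequalities can hold. Conversely, a solution with at most $M$ violations violates no repeated step. The arcs whose paths contain a violated step then form a feedback arc set, since a cycle avoiding them would give a cycle of true strict inequalities. If there are more than $M$ violations, take all arcs of $G$. Thus the optima are equal and approximation ratios transfer.
\end{Pf}

A recent preprint \cite{OAI26} announces constant-factor hardness of directed feedback vertex set without the UGC. By the standard reduction to feedback arc set, that result would remove the conjecture from (ii).

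\section{Concluding Remarks}\label{sec:con}
We studied the learning step proposed in \cite{KY09}. For nonincreasing response functions, exact learning is polynomial on a two-value scale and NP-complete on every larger scale. On every finite scale, a function satisfying almost as many conditions as the best one can be found in polynomial time. Under the UGC, no ratio above $1/2$ is achievable for unrestricted shapes or for unboundedly many preference values, unless $\mathrm{P}=\mathrm{NP}$.

The scheme applies to preferences as they are given. Rounding finer estimates to a scale changes the conditions, and the guarantee then refers to the rounded data. The degree of the running time is also far too large for practical use. We leave open whether it can be made independent of $\varepsilon$.

\end{document}
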